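# Position Drift of Reduced Order Visual-Inertial Observers on Closed Paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reduced order observers for monocular visual-inertial odometry (VIO) keep no landmark in their state, so they can use arbitrarily many landmarks. This work determines how much position accuracy this buys. We use the linear model on which these observers are built, for a periodic flight without stops, with an exact gyroscope, no biases, and additive white noise on the accelerometer and the visual output. We compute the least mean-square drift per lap of any unbiased estimator, and attain it with one correction term in the position equation. As the visual information grows, this drift tends to a positive floor determined by the accelerometer noise and the direction of motion. The main result is an isoperimetric inequality for the floor. On every closed path in space flown at constant speed in time $T$, it is at most $\sigma^2T^3/48$, where $\sigma^2$ is the accelerometer noise intensity, and the constant is sharp. At variable speed, with $T$ replaced by length over minimum speed, the same bound holds for planar paths, and it holds in space with $43$ in place of $48$. A sharp bound on the velocity error is also given for exact direction measurements.

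## I. Introduction

A vehicle without satellite positioning can estimate its motion from a camera and an inertial measurement unit. Observers that include the landmarks in their state do so with strong stability guarantees [2], [3], but their dimension grows with the number $N$ of landmarks. The epipolar constraint avoids this growth, because it restricts the motion without involving depth [4]. Bouazza et al. [5] feed the resulting direction of motion to a Riccati observer for velocity and gravity. Abi, Boughellaba, Wang and Tayebi [1] combine the constraints into one mixed-bearing output, and Bouazza, Berkane and Hamel [6] use them individually.

Without noise, these reduced order observers recover the position up to a constant translation. With noise, that translation wanders. Since the order of the observer no longer depends on $N$, the obvious remedy is to use more landmarks. We ask how far the drift can be reduced in this way, and which paths are the worst. The cited works prove convergence but do not address these questions. The closest analyses of accuracy that we know concern other settings, namely sensitivity to drifting biases [7] and covariance bounds for filters that keep a map [8].

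The answer involves the operator $-d^2/dt^2+\kappa^2$, where $\kappa$ is the turning rate. This is the operator of the ovals problem of Benguria and Loss [9], [10]. Suragan [11] recently proved their conjecture that its lowest periodic eigenvalue on a closed unit-speed curve of length $T$ is at least $4\pi^2/T^2$. That theorem bounds the drift floor by $\sigma^2T^3/(4\pi^2)$, which is not the best constant.

We give three results for the model of Section III.

1. We find the optimal drift for given landmarks and an observer that attains it. We then identify its limit as the visual information grows.
2. We bound this limit by the moment of inertia and the area of the path. At constant speed, and at any speed on a planar path, this gives the sharp constant $1/48$. The worst flights shuttle along a segment.
3. We prove a corresponding sharp bound for the velocity error when the direction of motion is measured exactly.

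The second result rests on an inequality for closed space curves that appears to be new.

## II. Notations and preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Frobenius norm, and $A:B=\operatorname{tr}(AB^\top)$. For a unit vector $u$, let $\pi(u)=I_3-uu^\top$. The space $H^1$ consists of the functions with a square-integrable derivative. If $u(t)$ is a unit vector and $Y(t)$ is a vector or a scalar, then $u^\top\dot u=0$ gives the identity

$$\Big\|\frac{d}{dt}(Yu^\top)\Big\|^2=|\dot Y|^2+|\dot u|^2|Y|^2, \tag{1}$$

which is standard in the ovals problem [10].

### A. Closed curves

Let $x$ be a closed rectifiable curve in $\mathbb R^3$ of length $\ell$, parametrized by arclength $\xi$, with centroid at the origin and unit tangent $u$. Its moment of inertia and its vector area are

$$\mathcal J=\oint|x|^2\,d\xi,\qquad \mathcal A=\frac12\oint x\times u\,d\xi .$$

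The matrix $\Omega=\ell^{-1}\oint xu^\top d\xi$ is skew-symmetric, and

$$\|\Omega\|^2=2|\mathcal A|^2/\ell^2,\qquad \mathcal J\le \ell^3/(4\pi^2). \tag{2}$$

The inequality is Wirtinger's. Relations between $\ell$, $\mathcal A$ and $\mathcal J$ for convex plane curves were studied by Sachs [12].

## III. Problem formulation

### A. System dynamics

We assume an exact gyroscope and express all vectors in the frame obtained by integrating it. This frame is inertial, with an unknown constant orientation. The translational model of [1] becomes

$$\dot p=v,\qquad \dot v=\eta+a,\qquad \dot\eta=0, \tag{3}$$

where $p$ is the position, $v$ the velocity, $\eta$ the gravity vector and $a$ the apparent acceleration.

### B. Mixed-bearing measurements

The camera is at the body origin. A static landmark with bearing $b_i$ and range $l_i$ gives the vector $q_i=b_i\times\dot b_i=-l_i^{-1}b_i\times v$, which is orthogonal to $v$. The true velocity therefore satisfies $C(t)v=0$, where $C=M:=\sum_i\gamma_iq_iq_i^\top$ with $\gamma_i>0$ as in [1], or $C$ stacks the individual constraints as in [6].

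We treat $C$ as a known coefficient and the noise as additive, which is the first-order description used for tuning in [1]. The measurements are

$$a_m=a+n_a,\qquad y_m=C(t)v+n_y . \tag{4}$$

We take $n_a$ and $n_y$ to be independent Gaussian white noises of intensities $\sigma^2I_3$ and $Q(t)>0$. The visual information is $S=C^\top Q^{-1}C$.

**Assumption 1.** The flight $p$ is $C^3$ and $T$-periodic, with $s_0:=\min|v|>0$. The matrices $C$, $Q$ and $Q^{-1}$ are bounded and piecewise continuous. The matrix $S$ is $T$-periodic, and $\int_0^TS\,dt>0$.

The last condition is the periodic form of the excitation condition of [1]. We set $u=v/|v|$ and $\kappa=|\dot u|$. For any set of landmarks, $Su=0$.

### C. Estimators and drift

An estimator at time $\tau$ is a measurable function of the data (4) on $[0,\tau]$. It is *unbiased* if its mean is correct for every input $a\in L^2$, with $C$, $Q$ and the initial state held fixed. It may even depend on the true initial state. The *drift per lap* of a position estimator is

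$$\liminf_{n\to\infty}\ \frac1n\,\mathbb E|p(nT)-\hat p(nT)|^2 .$$

The main examples are the observers

$$\dot{\hat p}=\hat v+K_pr,\qquad \dot{\hat v}=\hat\eta+a_m+K_vr,\qquad \dot{\hat\eta}=K_\eta r, \tag{5}$$

with residual $r=y_m-C\hat v$ and bounded deterministic gains. They are unbiased when started at the true state, and another starting point only adds a deterministic error. The designs of [1] and [6] correspond to $K_p=0$.

The following lemma is the Cramér–Rao bound, derived as in Chapman and Robbins [13].

**Lemma 1.** Let $\hat\varphi$ be an unbiased estimator of a scalar linear functional $\varphi(v)$. For $X\in H^1([0,\tau],\mathbb R^3)$ with $X(0)=0$, set $\mathcal I(X)=\int_0^\tau(\sigma^{-2}|\dot X|^2+X^\top SX)\,dt$. Then $\varphi(X)^2\le\mathcal I(X)\operatorname{Var}\hat\varphi$, and hence

$$\operatorname{Var}\hat\varphi\ge2\varphi(X)-\mathcal I(X). \tag{6}$$

*Proof.* Replacing $a$ by $a+\epsilon\dot X$ replaces $v$ by $v+\epsilon X$. By the Cameron–Martin formula, the likelihood ratio $L$ has mean $1$ and variance $e^{\epsilon^2\mathcal I(X)}-1$. Unbiasedness gives $\operatorname{Cov}(\hat\varphi,L)=\epsilon\varphi(X)$. Apply the Cauchy–Schwarz inequality and let $\epsilon\to0$. ∎

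## IV. Observer with optimal drift

Define

$$D=\max_X\int_0^T\Big(2\operatorname{tr}X-\sigma^{-2}\|\dot X\|^2-\operatorname{tr}(XSX^\top)\Big)dt, \tag{7}$$

where $X$ ranges over the $T$-periodic $3\times3$ matrices of class $H^1$. The quadratic form is coercive because $\int_0^TS\,dt>0$. The maximizer $Z$ is thus the unique periodic solution of

$$-\sigma^{-2}\ddot Z+ZS=I_3, \tag{8}$$

and

$$D=\int_0^T\operatorname{tr}Z\,dt=\int_0^T\big(\sigma^{-2}\|\dot Z\|^2+\operatorname{tr}(ZSZ^\top)\big)dt .$$

**Theorem 1.** Under Assumption 1, the following hold for the model (3), (4).

(i) Every unbiased position estimator has drift per lap at least $D$.

(ii) Let $K_v,K_\eta$ be any bounded gains that make the noise-free velocity and gravity errors uniformly exponentially stable. For $t\ge T$, choose

$$K_p=ZC^\top Q^{-1}+\sigma^{-2}(ZK_\eta-\dot ZK_v). \tag{9}$$

Then, from any initial estimate, $\mathbb E|p(nT)-\hat p(nT)|^2=nD+O(\sqrt n)$.

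*Proof.* (i) Let $z_j^\top$ be the $j$-th row of $Z$. Apply (6) to the $j$-th component of $\int_0^{nT}v\,dt$, with $X=\min(t/T,1)z_j$. The three variances sum to at least $(n-1)D$ minus a constant.

(ii) Write $\tilde p=p-\hat p$, and similarly for the other states. Then $r=C\tilde v+n_y$ and

$$\dot{\tilde p}=\tilde v-K_pr,\qquad \dot{\tilde v}=\tilde\eta-n_a-K_vr,\qquad \dot{\tilde\eta}=-K_\eta r .$$

Let $\zeta=\tilde p+\sigma^{-2}(\dot Z\tilde v-Z\tilde\eta)$. By (8) and (9),

$$\dot\zeta=ZS\tilde v-\sigma^{-2}\dot Zn_a-ZC^\top Q^{-1}r=-\sigma^{-2}\dot Zn_a-ZC^\top Q^{-1}n_y .$$

The increments of $\zeta$ over successive laps are therefore independent and centered, with mean square $D$. By exponential stability, $\zeta-\tilde p$ has bounded mean square. ∎

**Remark 1.** The gain (9) is designed from the matrix $S$ recorded during the first lap. It needs no depth and no additional observer state. The tuning of $K_v$ and $K_\eta$, for instance by the Riccati equation of [1], has no effect on the resulting drift.

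## V. The limit of many landmarks

Since the path is closed, $\kappa$ is not identically zero. Hence

$$-\ddot\Lambda+\kappa^2\Lambda=u$$

has a unique $T$-periodic solution $\Lambda(t)\in\mathbb R^3$. Define

$$F=\int_0^Tu^\top\Lambda\,dt=\max_Y\int_0^T\big(2u^\top Y-|\dot Y|^2-\kappa^2|Y|^2\big)dt, \tag{10}$$

where $Y$ ranges over the periodic vectors of class $H^1$. This number depends only on the function $u(\cdot)$.

**Proposition 1.** Under Assumption 1,

$$D\ \ge\ \sigma^2F\ \ge\ \frac{\sigma^2T^2}{2\int_0^T\kappa^2dt}. \tag{11}$$

If $S\ge k\,\pi(u)$ for some $k>0$, then $D\le\sigma^2F+c_u/k$, where $c_u$ depends only on $u(\cdot)$.

*Proof.* Take $X=\sigma^2\Lambda u^\top$ in (7). Since $XS=0$, identity (1) gives the first inequality. For the second, take the best constant multiple of $u$ in (10).

Now let $W=\frac d{dt}(\Lambda u^\top)$ and $H=I_3+\dot W$. Then $\int_0^T\|W\|^2dt=F$. Since $\ddot u^\top u=-\kappa^2$, we also have $Hu=u+\ddot\Lambda-\kappa^2\Lambda=0$. For every periodic $X$, integration by parts gives

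$$\int_0^T2\operatorname{tr}X\,dt=\int_0^T\big(2H:X\pi(u)+2W:\dot X\big)dt .$$

The last integrand is at most

$$k^{-1}\|H\|^2+k\|X\pi(u)\|^2+\sigma^2\|W\|^2+\sigma^{-2}\|\dot X\|^2 .$$

Substituting in (7) proves the claim with $c_u=\int_0^T\|H\|^2dt$. ∎

Suppose, for example, that the individual constraints have independent noises of intensities $1/\gamma_i$, so that $S=M$. If the landmarks are spread so that $\sum_i\gamma_il_i^{-2}b_ib_i^\top\ge\beta NI_3$ with $\beta>0$, one can take $k=\beta s_0^2N$. Then $D=\sigma^2F+O(1/N)$. We call $\sigma^2F$ the *drift floor*.

**Remark 2.** The floor is a cost of using the camera only through (4). An observer that keeps a permanently visible, persistently exciting landmark in its state [2] has an exponentially stable error for the position relative to that landmark. Under additive noise it does not drift.

## VI. Sharp bounds on closed paths

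Let $\ell$, $\mathcal J$ and $\mathcal A$ refer to one lap of the path, and let $T_0=\ell/s_0$. Thus $T_0\ge T$, with equality at constant speed.

### A. Position drift

**Theorem 2.** Let the flight be as in Assumption 1.

(i) If the speed is constant, then

$$F\ \le\ \frac1{s_0^3}\Big(\mathcal J-\frac{2|\mathcal A|^2}{\ell}\Big)\ \le\ \frac{T^3}{48}. \tag{12}$$

The first inequality is an equality for circles.

(ii) For any speed profile,

$$F\le\frac1{s_0^3}\Big(\mathcal J-\frac{|\mathcal A|^2}{\ell}\Big). \tag{13}$$

The right-hand side is at most $T_0^3/48$ if the path is planar, and at most $T_0^3/43$ in general.

(iii) The constant $1/48$ cannot be lowered, even for planar flights at constant speed.

A circle has $\mathcal J=\ell^3/(4\pi^2)>\ell^3/48$, so the area terms are essential. The following lemma shows that any excess over $\ell^3/48$ forces the curve to enclose area.

**Lemma 2.** Every closed rectifiable curve in $\mathbb R^3$ satisfies

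$$\mathcal J\le\frac{\ell^3}{48}+\frac{2|\mathcal A|^2}{\ell}. \tag{14}$$

For planar curves, the factor $2$ can be replaced by $1$.

*Proof.* See Appendix A.

*Proof of Theorem 2.* Let $x$ be the centered path, and let a prime denote $d/d\xi$. Set

$$\mathcal E=\oint\big(|\Lambda'|^2+|u'|^2|\Lambda|^2\big)d\xi,\qquad \mathcal J_*=\mathcal J-2|\mathcal A|^2/\ell .$$

Since $d\xi=|v|\,dt$, formula (10) gives

$$F\le\int_0^T2u^\top\Lambda\,dt-s_0\mathcal E. \tag{15}$$

The matrix $W=\Omega-xu^\top$ satisfies $W'u=-u$. By (2), $\oint\|W\|^2d\xi=\mathcal J-\ell\|\Omega\|^2=\mathcal J_*$. Integration by parts and (1) yield

$$\oint u^\top\Lambda\,d\xi=\oint W:(\Lambda u^\top)'\,d\xi\le\sqrt{\mathcal J_*\mathcal E},$$

$$\oint|\Lambda|\,d\xi=-\oint x^\top(|\Lambda|u)'\,d\xi\le\sqrt{\mathcal J\mathcal E}.$$

At constant speed, (15) gives $F\le2s_0^{-1}\sqrt{\mathcal J_*\mathcal E}-s_0\mathcal E\le\mathcal J_*/s_0^3$. Lemma 2 completes (12). For a circle, $\mathcal J_*/s_0^3=T^3/(8\pi^2)$, which matches the lower bound on $F$ in (11).

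At variable speed, note that $2u^\top\Lambda\le u^\top\Lambda+|\Lambda|$. The right-hand side is nonnegative, so we may use $dt\le d\xi/s_0$. Thus

$$F\le\frac{\sqrt{\mathcal J_*}+\sqrt{\mathcal J}}{s_0}\sqrt{\mathcal E}-s_0\mathcal E\le\frac{(\sqrt{\mathcal J_*}+\sqrt{\mathcal J})^2}{4s_0^3}\le\frac{\mathcal J_*+\mathcal J}{2s_0^3},$$

which is (13). The planar bound follows from Lemma 2. The general bound follows from (14), (2) and $\frac12\big(\frac1{48}+\frac1{4\pi^2}\big)<\frac1{43}$.

For (iii), consider a *shuttle*: a constant-speed flight along two straight legs, each of duration $L$, joined by short smooth turns. In (10), take $Y=\frac12t(L-t)u$ on each leg, with $t$ measured from its start, and $Y=0$ on the turns. This gives $F\ge2L^3/12$, and the right-hand side tends to $T^3/48$ as $L\to T/2$. ∎

**Remark 3.** Since $F$ depends only on $u(\cdot)$, the bound $F\le T^3/48$ holds whenever $\int_0^Tu\,dt=0$. It suffices to apply (i) to the flight whose velocity is $u$.

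### B. Velocity error

**Lemma 3.** Let $u:[0,L]\to\mathbb R^3$ be a $C^1$ unit vector with $\int_0^Lu\,dt=0$. Every scalar $\lambda\in H^1$ satisfies

$$\max_{[0,L]}\lambda^2\le\frac L2\int_0^L\big(\dot\lambda^2+|\dot u|^2\lambda^2\big)dt .$$

*Proof.* See Appendix B.

**Theorem 3.** Let the flight be as in Assumption 1, and suppose that $u$ is measured exactly. For each $\tau\ge2T_0$, there is an unbiased estimate $\hat v(\tau)$ such that

$$\mathbb E|v(\tau)-\hat v(\tau)|^2\le\frac{\sigma^2T_0}{2}\cdot\frac{\tau}{\tau-T_0}.$$

It uses $u$ and $a_m$ on $[0,\tau]$, and no knowledge of $v(0)$ or $\eta$. The factor $1/2$ cannot be lowered.

*Proof.* The velocities compatible with the camera are $X=\lambda u$. Let $\mathcal E=\int_0^\tau|\dot X|^2dt$. Apply Lemma 3, in arclength, to the nonoverlapping laps $[0,T]$ and $[\tau-T,\tau]$. This gives $|X(0)|^2+|X(\tau)|^2\le T_0\mathcal E/2$. For every constant $\eta$, the acceleration $a=\dot X-\eta$ therefore satisfies

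$$\int_0^\tau|a|^2dt\ge\mathcal E-\frac{|X(\tau)-X(0)|^2}{\tau}\ge\Big(1-\frac{T_0}\tau\Big)\mathcal E\ge\frac2{T_0}\Big(1-\frac{T_0}\tau\Big)\lambda(\tau)^2 .$$

So $a\mapsto\lambda(\tau)$ is a well-defined bounded linear functional on a subspace of $L^2$. By the Riesz theorem, it equals $\int_0^\tau w^\top a\,dt$ for some $w$ with $\int_0^\tau|w|^2dt\le T_0\tau/(2(\tau-T_0))$. Take $\hat v(\tau)=u(\tau)\int_0^\tau w^\top a_m\,dt$.

For sharpness, let $\tau$ be the end of a leg of a shuttle. Apply Lemma 1 with $X=\lambda u$, where $\lambda$ vanishes before this leg and grows linearly along it. This perturbation respects the exact constraint and gives a variance of at least $\sigma^2L$. Let $L\to T/2$ and $\tau\to\infty$. ∎

**Remark 4.** Consider a single-axis inertial navigator with known gravity that receives an exact velocity fix every $T/2$. Its drift per lap is $2\sigma^2(T/2)^3/12=\sigma^2T^3/48$, and its peak velocity variance is $\sigma^2T/2$. By Theorems 2 and 3, an exact direction measurement on a constant-speed loop is asymptotically worth at least two such fixes per lap, and no more can be guaranteed. Correcting position from velocity residuals, as in (9), is familiar from navigation with zero-velocity updates [14].

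## VII. Examples

*Circle.* Let the path be a horizontal circle flown at constant speed, and let $S=k\pi(u)$. Then $Z=\frac{\sigma^2}{2\kappa^2}uu^\top+\frac1k\operatorname{diag}(2,2,1)$ solves (8), so

$$D=\frac{\sigma^2T^3}{8\pi^2}+\frac{5T}{k}.$$

Once $k$ exceeds $40\pi^2/(\sigma T)^2$, no number of further landmarks can halve the drift.

*The flight of [1].* Let $p=(3\cos t,3\sin t,\sin2t)$. Then $|v|^2=11+2\cos4t$ and $\kappa^2=468|v|^{-4}-27|v|^{-2}$. The mean of $\kappa^2$ is $17/\sqrt{117}$, so (11) gives $F>1.99$.

The horizontal part of $u$, written as $3ie^{it}/|v|$, contains only the Fourier modes $j\equiv1\pmod 4$. Their total energy is $9/\sqrt{117}$, and by Jensen's inequality the mode $j=1$ has energy at least $9/11$. The vertical part contains only modes with $|j|\ge2$. Hence the curve with tangent $u$ is closed, with $\mathcal J\le1.75\pi$ and $|\mathcal A|\ge0.81\pi$. By (12), $F<3.44$.

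The accelerometer of [1], with a per-sample deviation of $0.0283\ \mathrm{m/s^2}$ at $200$ Hz, corresponds to $\sigma\approx0.002\ \mathrm{m/s^{3/2}}$. Over many laps $n$, the floor then corresponds to a root-mean-square error between about $2.8\sqrt n$ and $3.7\sqrt n$ mm.

## VIII. Conclusion

For periodic flights in the linear mixed-bearing model, we found the optimal position drift and an observer that attains it. Additional landmarks cannot reduce this drift below a floor set by the way the vehicle turns. At constant speed, the floor is at most $\sigma^2T^3/48$ for every shape and size of the path, and shuttles approach this value.

The worst-case bounds concern the limit of large visual information on a fixed path, and sharp turns can make this limit slow to reach. We did not prove the constant $1/48$ for general nonplanar flights at variable speed. Gyroscope noise, sensor biases and noise in the coefficient $C$ are outside the model.

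## Appendix

### A. Proof of Lemma 2

Scale the curve so that $\ell=2$. Write $t$ for arclength and $\langle\cdot\rangle$ for the mean over a period, and let $J=\langle|x|^2\rangle$. By (2), we must show that $J-\frac1{12}\le\|\Omega\|^2$, and that $J-\frac1{12}\le\frac12\|\Omega\|^2$ in the plane.

**Step 1: splitting the curve.** Let $m(t)=\int_t^{t+1}x$. Choose $t_0$ minimizing $|m(t)|$, and set $m=m(t_0)$ and $c=x(t_0+1)-x(t_0)$. Since $\dot m(t_0)=c$, we have $m^\top c=0$.

The arcs

$$x_+(t)=x(t_0+t),\qquad x_-(t)=-x(t_0+1+t),\qquad t\in[0,1],$$

have the same centroid $m$ and the same chord $c$. Let $u_\pm=\dot x_\pm$. Unmarked integrals below are over $[0,1]$.

Let $G(s,t)=\min(s,t)-st$. Then $\int|x_\pm-m|^2=\iint G(s,t)\,u_\pm(s)^\top u_\pm(t)$ and $\iint G=\frac1{12}$. Hence

$$d_\pm:=\frac1{12}-\int|x_\pm-m|^2=\iint G(s,t)\big(1-u_\pm(s)^\top u_\pm(t)\big)\ge0. \tag{16}$$

With $d=\frac12(d_++d_-)$, this gives

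$$J-\tfrac1{12}=|m|^2-d. \tag{17}$$

We may therefore assume $m\ne0$. Let $e=m/|m|$ and $h_\pm(t)=e^\top(x_\pm(t)-x_\pm(0))$. Since $e^\top c=0$, both functions vanish at $0$ and $1$, and their means satisfy $\bar h_++\bar h_-=2|m|$. Since $\langle u\rangle=0$ and $\Omega$ is skew-symmetric,

$$\alpha:=\Omega^\top e=\frac12\sum_\pm\int h_\pm u_\pm,\qquad 2|\alpha|^2\le\|\Omega\|^2. \tag{18}$$

**Step 2: planar curves.** Suppose first that $x(t+1)=-x(t)$. The two arcs then coincide, and we drop the index. For $s\le t$, unit speed gives $h(s)h(t)\le s(1-t)=G(s,t)$. Thus

$$|m|^2-|\alpha|^2=\iint h(s)h(t)\big(1-u(s)^\top u(t)\big)\le d .$$

By (17) and (18), $J-\frac1{12}\le\frac12\|\Omega\|^2$.

For a general planar curve, we use Steiner's halving argument. The signed areas cut off by the chord of the arcs $[t,t+1]$ and $[t+1,t+2]$ are exchanged when $t$ increases by $1$. They are therefore equal for some $t$. Complete each of these two arcs by point reflection through the midpoint of the chord. This gives two symmetric curves with the original length and area.

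The average of their moments of inertia is the second moment of the original curve about that midpoint, which is at least $\mathcal J$. The planar statement follows.

**Step 3: a counterexample in space has small $m$.** From now on, suppose that

$$J-\tfrac1{12}>\|\Omega\|^2. \tag{19}$$

We use Fourier series, as in Hurwitz's proof of the isoperimetric inequality. After a shift of $t$ and a rotation, the first harmonic of $u=\sum_j\hat u_je^{i\pi jt}$ is $(a_1\cos\pi t,\ a_2\sin\pi t,\ 0)$, with $a_1\ge a_2\ge0$. The higher harmonics have energy $E=1-\frac12(a_1^2+a_2^2)$.

Integration divides their amplitudes by at least $2\pi$. They therefore contribute at most $E/(4\pi^2)$ to $J$, and at most $E/(4\pi)$ in absolute value to $\Omega_{12}$. Hence

$$\pi^2J\le1-\tfrac34E,\qquad 2\pi\Omega_{12}\ge a_1a_2-\tfrac12E .$$

Since $\|\Omega\|^2\ge2\Omega_{12}^2$, (19) implies

$$\tfrac12\max\big(a_1a_2-\tfrac12E,\,0\big)^2+\tfrac34E<1-\tfrac{\pi^2}{12}<0.18. \tag{20}$$

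In particular, $E<\frac14$.

If $a_2^2\ge\frac15$, then $(a_1a_2)^2\ge\frac15(\frac95-2E)$, and so $\frac12E\le a_1a_2\le1$. The left-hand side of (20) would then be at least $\frac12(a_1a_2)^2+\frac14E\ge0.18$. Hence $a_2^2<\frac15$.

Now $m(t)=\frac2{\pi^2}\sum_{j\text{ odd}}j^{-2}\hat u_je^{i\pi jt}$. The sum of $j^{-4}$ over odd $j$ with $|j|\ge3$ is $\pi^4/48-2<0.03$. Evaluating at $t=\frac12$ and using the minimality of $|m|$, we obtain

$$|m|\le\tfrac2{\pi^2}\big(a_2+\sqrt{0.03E}\big)<0.11 .$$

By (17) and (19),

$$d<|m|^2<\tfrac1{72}. \tag{21}$$

**Step 4: estimates for one arc.** In this step, $x$, $u$ and $h$ refer to either arc. Let $w=6t(1-t)$, so that

$$\int w=1,\qquad \int w^2=\tfrac65,\qquad \int(w-1)^2=\tfrac15 .$$

Set $V=\int wu$ and $\varepsilon=1-|V|^2\ge0$.

Let $g_j$ be the coefficients of $x$ in the orthonormal Legendre basis of $[0,1]$. Integration by parts gives $|g_1|^2=|V|^2/12$. Legendre's equation gives $\sum_jj(j+1)|g_j|^2=\int t(1-t)|u|^2=\frac16$. Therefore

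$$\sum_{j\ge2}|g_j|^2\le\frac{\varepsilon}{36},\qquad d_\pm=\frac1{12}-\sum_{j\ge1}|g_j|^2\ge\frac{\varepsilon}{18}. \tag{22}$$

By (21), $\varepsilon_++\varepsilon_-\le36d<\frac12$. In particular, $|V|^2>\frac12$.

Since $|V-c|^2=|\int(w-1)u|^2\le\frac15<|V|^2$, the chord is nonzero and makes an acute angle $\psi$ with $V$. Let $u_\perp$ be the component of $u$ orthogonal to $c$, and set $B=\int|u_\perp|^2$. As $\int u_\perp=0$, the Cauchy–Schwarz inequality gives

$$|V|^2\sin^2\psi\le\tfrac15B,\qquad |V|^2\cos^2\psi\le\tfrac65(1-B).$$

Their sum, and the first inequality together with $\varepsilon<\frac12$, yield

$$B\le\tfrac15+\varepsilon,\qquad \sin^2\psi\le B\big(\tfrac15+\tfrac25\varepsilon\big). \tag{23}$$

Next let $z=h-\bar hw$. This function has mean zero and vanishes at both ends, so $\dot z$ is orthogonal to all affine functions. Using $e^\top c=0$ and (22), we get

$$12\bar h^2+\int\dot z^2=\int\dot h^2\le B,\qquad \Big|\int zu\Big|^2=\Big|\int\dot z\,x\Big|^2\le\frac{\varepsilon}{36}\int\dot z^2 .$$

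Write $\int hu=\bar h\hat V+\rho$, where $\hat V=V/|V|$. Then $\rho=\bar h(|V|-1)\hat V+\int zu$, and the Cauchy–Schwarz inequality gives

$$|\rho|^2\le B\Big(\frac{(1-|V|)^2}{12}+\frac{\varepsilon}{36}\Big).$$

We have $(1-|V|)^2=\varepsilon^2/(1+|V|)^2\le\frac25\varepsilon^2$. Hence, by (22),

$$|\rho|^2\le\nu\,d_\pm,\qquad \nu:=B\big(\tfrac12+\tfrac35\varepsilon\big). \tag{24}$$

**Step 5: combining the arcs.** By (23), (24) and $\varepsilon_++\varepsilon_-<\frac12$,

$$\sum_\pm(\nu_\pm+\sin^2\psi_\pm)\le\sum_\pm\big(\tfrac15+\varepsilon_\pm\big)\big(\tfrac7{10}+\varepsilon_\pm\big)\le0.28+0.45+0.25<1. \tag{25}$$

Also $\psi_\pm<\pi/4$ by (23). Consequently,

$$\hat V_+^\top\hat V_-\ge\cos(\psi_++\psi_-)\ge\cos(\psi_++\psi_-)\cos(\psi_+-\psi_-)=1-\sum_\pm\sin^2\psi_\pm .$$

Let $n$ be the unit bisector of $\hat V_+$ and $\hat V_-$, and let $\chi=n^\top\hat V_\pm>0$. By (25),

$$\chi^2=\tfrac12\big(1+\hat V_+^\top\hat V_-\big)\ge\tfrac12(1+\nu_++\nu_-).$$

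Take the inner product of (18) with $n$, then use (24) and the Cauchy–Schwarz inequality:

$$\chi|m|\le|\alpha|+\frac12\sum_\pm\sqrt{\nu_\pm d_\pm}\le\sqrt{\tfrac12(1+\nu_++\nu_-)}\,\sqrt{2|\alpha|^2+d}.$$

Thus $|m|^2-d\le2|\alpha|^2\le\|\Omega\|^2$. By (17), this contradicts (19). ∎

### B. Proof of Lemma 3

Fix $t_*$. Let $c(t)=u(t_*)^\top u(t)$ and $w_\pm=(1\pm c)/2$. Then $\int_0^Lw_\pm\,dt=L/2$ and $\dot c^2\le4w_+w_-|\dot u|^2$.

The minimum of $c$ is negative. Let it be attained at $t_1$, and set $\mu=w_+(t_1)/w_-(t_1)\in[0,1)$. Then $w_+\ge\mu w_-$ everywhere. We construct a continuous function $\phi(c)$ with $\phi(1)=1$ and $\phi(c(t_1))=0$ such that, for $c(t_1)\le c<1$,

$$\phi^2+4w_+w_-\phi'^2\le(1+\mu)(w_+-\mu w_-). \tag{26}$$

If $\mu=0$, take $\phi=w_+$. Otherwise, let $\theta=\mu w_-/w_+\in[0,1]$ and

$$\phi=w_+(1-\theta)+\mu w_-\log\theta .$$

Then $2\phi'=1-\theta-\mu\log\theta$, and the left-hand side of (26) equals

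$$w_+\big((1-\theta)^2+\mu\theta\log^2\theta\big).$$

Since $\theta\log^2\theta\le(1-\theta)^2\le1-\theta$, inequality (26) follows.

The continuous function $\phi(c(t))$ has a bounded derivative where $c<1$ and equals $1$ elsewhere. It is therefore Lipschitz, with zero derivative almost everywhere on $\{c=1\}$. By (26), almost everywhere,

$$\Big|\frac d{dt}(\lambda\phi)\Big|^2\le(1+\mu)(w_+-\mu w_-)\big(\dot\lambda^2+|\dot u|^2\lambda^2\big).$$

Integrating $\frac d{dt}(\lambda\phi)$ from $t_1$ to $t_*$ and applying the Cauchy–Schwarz inequality gives

$$\lambda(t_*)^2\le(1-\mu^2)\frac L2\int_0^L\big(\dot\lambda^2+|\dot u|^2\lambda^2\big)dt .\qquad∎$$
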